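\documentclass[9pt, journal]{IEEEtran}

\usepackage{enumerate,cite,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Short Proof of the Razumikhin Theorem for Input-to-State Stability of Hybrid Systems with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
\boldmath
Ren and Xiong gave Lyapunov-Razumikhin conditions for input-to-state stability of hybrid systems with finite memory. This paper proves their theorem by a single comparison with a scalar differential equation that has no delay, jumps or input. Under the original hypotheses, the comparison gives an explicit bound on every solution, and this bound implies input-to-state stability whenever the input gain vanishes at zero. The last requirement is left implicit in the original statement, and an example shows that it cannot be omitted. The same proof allows the bound on the jumps to depend on the input.
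\end{abstract}

\section{Introduction}
\label{sec-intro}

A hybrid system evolves by flowing and by jumping, and its solutions are indexed by the elapsed time together with the number of jumps \cite{Goebel2012}. If the flow or the jumps depend on past states, as they do when a control loop is closed over a network, one obtains a hybrid system with memory. Liu and Teel developed a solution theory for such systems \cite{Liu2018} and gave Lyapunov conditions for their asymptotic stability \cite{Liu2016}; see also \cite{LiuSun2016}.

Input-to-state stability (ISS) \cite{Sontag1989} bounds the state by a decaying function of the initial data and a function of the size of the input. For hybrid systems without memory, it was characterized in \cite{Cai2009}. In the presence of delays, it is usually verified with a Lyapunov-Razumikhin function or a Lyapunov-Krasovskii functional; see the survey \cite{Chaillet2022}. Ren and Xiong \cite{Ren2022} took up both approaches for hybrid systems with memory, and functionals have since been used for integral ISS \cite{Wang2026}. Our subject is the basic Razumikhin theorem \cite[Theorem 1]{Ren2022}, on whose proof the other Razumikhin-type results of that paper are modeled.

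The proof in \cite{Ren2022} has five stages. It shows that the supremum of the Lyapunov function over the memory does not increase, lowers this supremum through a finite sequence of levels, and converts the resulting convergence into a $\mathcal{KLL}$ bound. It then treats the input by a small-gain iteration and concludes with a characterization of ISS from \cite{Cai2009}. The first three stages are already present in the input-free theorem \cite[Theorem 1]{Liu2016}. The small-gain method is due to Teel \cite{Teel1998}, and was combined with a characterization of ISS for impulsive delay systems in \cite{Dashkovskiy2012}.

In this paper, all five stages are replaced by one comparison, which rests on two observations. First, the decay rate and the two small-gain margins have a common positive definite lower bound with Lipschitz constant one. This bound defines a scalar equation whose solutions lose less than either margin over the length of the memory. Second, if the desired estimate fails at some point, then the scalar solution through that point lies above the input level at all earlier times, and also above the initial data. The Lyapunov function must therefore reach it for a first time, which neither a jump nor the flow permits. No induction, limiting argument or earlier stability theorem is needed. For finite memory, the result is an explicit estimate under the hypotheses of \cite[Theorem 1]{Ren2022}. It gives ISS when the input gain vanishes at zero, a condition that is tacitly used in \cite{Ren2022} and cannot be dropped.

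The individual tools are classical. Examining the first violation of a bound is Razumikhin's method; see the account by Myshkis \cite{Myshkis1995}. Comparison with an exponential goes back to Halanay \cite{Halanay1966} and is used in \cite[Theorems 6 and 7]{Ren2022}. For systems without jumps, convergence rates from modified Razumikhin conditions are given in \cite{Efimov2020}, and a nonlinear Halanay inequality in \cite{Pepe2022}. The use of a scalar flow as a $\mathcal{KL}$ function is standard \cite{Lin1996}, and our Lipschitz lower bound is the Pasch-Hausdorff envelope \cite[Chapter 9]{Rockafellar1998}. The contribution here is the choice of the comparison equation and of its solution, which lets one argument cover general nonlinear gains, jumps and inputs together.

\section{Preliminaries}
\label{sec-preliminary}

The Euclidean norm is $|\cdot|$, and $|z|_{\mathcal{W}}$ is the distance from $z$ to a set $\mathcal{W}$. We write $(t, j)\preceq(s, k)$ for $t+j\leq s+k$. The class $\mathcal{PD}$ consists of the continuous functions $\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ that vanish at zero and nowhere else. Its strictly increasing members form the class $\mathcal{K}$, and the unbounded members of $\mathcal{K}$ form $\mathcal{K}_{\infty}$. A function $\mu(r, \tau)$ is of class $\mathcal{KL}$ if it is of class $\mathcal{K}$ in $r$ and decreases to zero as $\tau\to\infty$. A function $\beta(r, t, j)$ is of class $\mathcal{KLL}$ if fixing either $t$ or $j$ leaves a function of class $\mathcal{KL}$.

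For a locally Lipschitz $V: \mathbb{R}^{n}\to\mathbb{R}$, the Clarke derivative \cite[Section 2.1]{Clarke1983} is
\begin{equation*}
V^{\circ}(z, f):=\limsup_{z'\to z,\ \theta\to0^{+}}\frac{V(z'+\theta f)-V(z')}{\theta}.
\end{equation*}
If $z(\cdot)$ is absolutely continuous on a compact interval, then so is $V(z(\cdot))$, and
\begin{equation}
\label{eqn-chain}
\frac{d}{dt}V(z(t))\leq V^{\circ}(z(t), \dot{z}(t))\quad\text{for almost all } t.
\end{equation}
Indeed, where both derivatives exist, the Lipschitz property allows $z(t+\theta)$ to be replaced by $z(t)+\theta\dot{z}(t)$ in the difference quotient.

\subsection{Hybrid Systems with Memory}

We work in the setting of \cite{Liu2016, Ren2022}.

\begin{definition}
\label{def-domain}
A \emph{compact hybrid time domain with memory} is a set $\bigcup_{j=-K}^{J}[t_{j}, t_{j+1}]\times\{j\}$, where $J, K\in\mathbb{Z}_{\geq0}$ and
\begin{equation*}
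t_{-K}\leq\dots\leq t_{0}\leq0\leq t_{1}\leq\dots\leq t_{J+1}.
\end{equation*}
Let $E=E_{\leq0}\cup E_{\geq0}$ contain $(0, 0)$, with $E_{\leq0}$ and $E_{\geq0}$ its parts in $\mathbb{R}_{\leq0}\times\mathbb{Z}_{\leq0}$ and $\mathbb{R}_{\geq0}\times\mathbb{Z}_{\geq0}$. We call $E$ a \emph{hybrid time domain with memory} if $E\cap([-S, T]\times\{-K, \dots, J\})$ has the above form whenever $(T, J)\in E_{\geq0}$ and $(S, K)\in\mathbb{R}_{\geq0}\times\mathbb{Z}_{\geq0}$.
\end{definition}

A \emph{hybrid arc with memory} is a map $x$ from such a domain to $\mathbb{R}^{n}$, with each $x(\cdot, j)$ locally absolutely continuous. The forward part of its domain is $\dom_{\geq0}x$. For $0<\Delta<\infty$, let $\mathcal{M}^{\Delta}$ be the set of arcs $\varphi$ such that $-\Delta-1\leq s+k\leq0$ on $\dom\varphi$, and $s+k\leq-\Delta$ at some point of $\dom\varphi$.

The memory of $x$ at $(t, j)\in\dom_{\geq0}x$ is the arc
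\begin{equation*}
\mathcal{A}^{\Delta}_{[t, j]}x(s, k):=x(t+s, j+k).
\end{equation*}
It records $x$ on a \emph{window}, namely the part of $\dom x$ that ends at $(t, j)$ and starts at the last point $(t', j')$ with $t'+j'\leq t+j-\Delta$. As usual, $\mathcal{A}^{\Delta}_{[0, 0]}x\in\mathcal{M}^{\Delta}$, and we call its window the \emph{initial window}. The values of $t+j$ on $\dom x$ have gaps of length at most one, and the start of the window never moves backward. Hence,
\begin{enumerate}[(W)]
\item every point $(t', j')$ of the window at $(t, j)$ lies in the initial window or in $\dom_{\geq0}x$, and satisfies
\begin{equation*}
t+j-\Delta-1\leq t'+j'\leq t+j.
\end{equation*}
\end{enumerate}

A hybrid system with memory $\mathcal{H}^{\Delta}_{\mathcal{M}}$ is given by an input set $\mathcal{U}\subset\mathbb{R}^{m}$, sets $\mathcal{C}, \mathcal{D}\subseteq\mathcal{M}^{\Delta}\times\mathcal{U}$, and set-valued maps $\mathcal{F}: \mathcal{C}\rightrightarrows\mathbb{R}^{n}$ and $\mathcal{G}: \mathcal{D}\rightrightarrows\mathbb{R}^{n}$.

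\begin{definition}
\label{def-solution}
Let $x$ be a hybrid arc with memory, and let $u: \dom_{\geq0}x\to\mathcal{U}$ be measurable and locally essentially bounded in $t$ for each $j$. Put $p(t, j):=(\mathcal{A}^{\Delta}_{[t, j]}x, u(t, j))$. Then $(x, u)$ is a \emph{solution pair} if $p(0, 0)\in\mathcal{C}\cup\mathcal{D}$ and, on $\dom_{\geq0}x$,
\begin{enumerate}[(i)]
\item $p(t, j)\in\mathcal{C}$ and $\dot{x}(t, j)\in\mathcal{F}(p(t, j))$ for each $j$ and almost all $t$;
\item $p(t, j)\in\mathcal{D}$ and $x(t, j+1)\in\mathcal{G}(p(t, j))$ whenever $(t, j+1)\in\dom_{\geq0}x$.
\end{enumerate}
\end{definition}

Let $\|u\|_{(T, J)}$ be the least nonnegative number that bounds $|u(t, j)|$, for $(t, j)\preceq(T, J)$, almost everywhere during flow and at every point from which a jump starts. For $\varphi\in\mathcal{M}^{\Delta}$, let $\|\varphi\|_{\mathcal{W}}$ be the supremum of $|\varphi(s, k)|_{\mathcal{W}}$ over $\dom\varphi$.

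\begin{definition}
\label{def-iss}
A closed set $\mathcal{W}\subset\mathbb{R}^{n}$ is \emph{ISS} for $\mathcal{H}^{\Delta}_{\mathcal{M}}$ if, for some $\beta\in\mathcal{KLL}$ and $\gamma\in\mathcal{K}$, all solution pairs obey
\begin{equation}
\label{eqn-iss}
|x(t, j)|_{\mathcal{W}}\leq\max\{\beta(\|\mathcal{A}^{\Delta}_{[0, 0]}x\|_{\mathcal{W}}, t, j), \gamma(\|u\|_{(t, j)})\}
\end{equation}
throughout $\dom_{\geq0}x$.
\end{definition}

In \cite{Ren2022}, the system is also assumed to be forward complete, and its data to satisfy closedness, semicontinuity, boundedness and convexity conditions. None of these is used below.

\section{ISS with Lyapunov-Razumikhin Functions}
\label{sec-razumikhin}

This section proves the Razumikhin theorem and then relaxes its jump condition. For $V: \mathbb{R}^{n}\to\mathbb{R}_{\geq0}$ and $\varphi\in\mathcal{M}^{\Delta}$, write
\begin{equation*}
\bar{V}(\varphi):=\sup_{(s, k)\in\dom\varphi}V(\varphi(s, k)).
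\end{equation*}

\subsection{Razumikhin-type Stability Conditions}

Conditions (A.1)-(A.4) below are those of \cite[Theorem 1]{Ren2022}.

\begin{theorem}
\label{thm-1}
Let $\mathcal{H}^{\Delta}_{\mathcal{M}}$ have finite memory $\Delta$, and let $\mathcal{W}\subset\mathbb{R}^{n}$ be closed. Suppose that $V: \mathbb{R}^{n}\to\mathbb{R}_{\geq0}$ is locally Lipschitz, $\alpha_{1}, \alpha_{2}\in\mathcal{K}_{\infty}$, $\alpha_{3}, \rho\in\mathcal{PD}$, the functions $\gamma_{1}, \gamma_{2}: \mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ are continuous and nondecreasing, and
\begin{enumerate}[({A}.1)]
\item $\alpha_{1}(|z|_{\mathcal{W}})\leq V(z)\leq\alpha_{2}(|z|_{\mathcal{W}})$ for every $z\in\mathbb{R}^{n}$;
\item $V^{\circ}(\varphi(0, 0), f)\leq-\alpha_{3}(V(\varphi(0, 0)))$ whenever $(\varphi, u)\in\mathcal{C}$, $f\in\mathcal{F}(\varphi, u)$ and $V(\varphi(0, 0))\geq\max\{\gamma_{1}(\bar{V}(\varphi)), \gamma_{2}(|u|)\}$;
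\item $V(g)\leq\rho(\bar{V}(\varphi))$ whenever $(\varphi, u)\in\mathcal{D}$ and $g\in\mathcal{G}(\varphi, u)$;
\item $\gamma_{1}(r)<r$ and $\rho(r)<r$ for every $r>0$.
\end{enumerate}
Then there is $\mu\in\mathcal{KL}$, namely the flow of equation \eqref{eqn-ode} below, such that every solution pair satisfies
\begin{equation}
\label{eqn-main}
V(x(t, j))\leq\max\{\mu(\bar{V}(\mathcal{A}^{\Delta}_{[0, 0]}x), t+j), \gamma_{2}(\|u\|_{(t, j)})\}
\end{equation}
on $\dom_{\geq0}x$. In particular, if $\gamma_{2}(0)=0$, then $\mathcal{W}$ is ISS for $\mathcal{H}^{\Delta}_{\mathcal{M}}$.
\end{theorem}

\begin{IEEEproof}
Part 1 constructs the comparison equation, Part 2 proves \eqref{eqn-main}, and Part 3 reads off ISS.

\textbf{Part 1.} By (A.4), the function
\begin{equation*}
\eta(r):=\min\{\alpha_{3}(r),\ r-\gamma_{1}(r),\ r-\rho(r)\}
\end{equation*}
belongs to $\mathcal{PD}$. For $s\in\mathbb{R}$, put
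\begin{equation*}
\omega(s):=\min_{r\geq0}\{\eta(r)+|r-s|\}.
\end{equation*}
The minimum is attained, so $\omega$ vanishes only at zero. Moreover, $\omega$ is $1$-Lipschitz, and $0\leq\omega\leq\eta$ on $\mathbb{R}_{\geq0}$. With $h:=\Delta+2$, consider
\begin{equation}
\label{eqn-ode}
\dot{y}=-\frac{\omega(y)}{2h}.
\end{equation}
The right-hand side is globally Lipschitz, so solutions exist on all of $\mathbb{R}$, depend continuously on their initial values, and do not cross. Since zero is the only equilibrium, positive solutions decrease strictly to zero. Thus, the value $\mu(r, \tau)$ at time $\tau$ of the solution with $y(0)=r$ defines a function $\mu\in\mathcal{KL}$.

Let $y$ be a positive solution and $\tau\in\mathbb{R}$. From $\omega\leq\alpha_{3}$ and $2h>1$, we get
\begin{equation}
\label{eqn-slope}
\dot{y}(\tau)>-\alpha_{3}(y(\tau)).
\end{equation}
Put $a:=y(\tau-h)$ and $b:=a-\omega(a)$. Then
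\begin{equation}
\label{eqn-margin}
\max\{\gamma_{1}(r), \rho(r)\}\leq b<y(\tau)\quad\text{for } 0\leq r\leq a.
\end{equation}
The first inequality holds because $\gamma_{1}(r)$ and $\rho(r)$ are at most $r-\omega(r)$, which is nondecreasing in $r$ as $\omega$ is $1$-Lipschitz. For the second, the mean value theorem gives $\xi\in(\tau-h, \tau)$ with
\begin{align*}
2(a-y(\tau))=\omega(y(\xi))&\leq\omega(a)+a-y(\xi)\\
&<\omega(a)+a-y(\tau),
\end{align*}
which rearranges to $b<y(\tau)$.

\textbf{Part 2.} Fix a solution pair, and abbreviate $v(t, j):=V(x(t, j))$ and $\bar{v}(t, j):=\bar{V}(\mathcal{A}^{\Delta}_{[t, j]}x)$. Suppose that \eqref{eqn-main} fails at $(T, J)$. Put $c:=\gamma_{2}(\|u\|_{(T, J)})$, and let $y$ be the solution of \eqref{eqn-ode} with
\begin{equation*}
y(T+J)=v(T, J).
\end{equation*}
The failure of \eqref{eqn-main} means that $y(T+J)>c$ and, since solutions do not cross, that $y(0)>\bar{v}(0, 0)$. As $y$ decreases, $y>c$ on $(-\infty, T+J]$, and $v(t, j)<y(t+j)$ on the initial window.

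The part of $\dom_{\geq0}x$ up to $(T, J)$ consists of finitely many compact segments, and $v$ is continuous on each. Hence, it contains a first point $(t^{*}, j^{*})$ at which $v(t, j)\geq y(t+j)$. Put $\tau:=t^{*}+j^{*}\in(0, T+J]$, and take $b$ as in \eqref{eqn-margin}.

Let $(t, j)\in\dom_{\geq0}x$ satisfy $\tau-1\leq t+j<\tau$. By (W), each point $(t', j')$ of its window has $\tau-h\leq t'+j'<\tau$, and so $v(t', j')<y(t'+j')\leq y(\tau-h)$. Therefore, \eqref{eqn-margin} gives
\begin{equation}
\label{eqn-past}
\max\{\gamma_{1}(\bar{v}(t, j)), \rho(\bar{v}(t, j))\}\leq b<y(\tau).
\end{equation}

If $(t^{*}, j^{*})$ is reached by a jump, then (A.3) and \eqref{eqn-past} yield
\begin{equation}
\label{eqn-jump}
v(t^{*}, j^{*})\leq\rho(\bar{v}(t^{*}, j^{*}-1))<y(\tau),
\end{equation}
contrary to the choice of $(t^{*}, j^{*})$.

Otherwise, $(t^{*}, j^{*})$ is reached by flow, and $v(t^{*}, j^{*})=y(\tau)$ by continuity. In view of \eqref{eqn-slope}, the strict inequalities
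\begin{equation*}
v(t, j^{*})>\max\{b, c\},\qquad -\alpha_{3}(v(t, j^{*}))<\dot{y}(t+j^{*})
\end{equation*}
hold at $t=t^{*}$. By continuity, they hold on a flow interval $[t^{*}-\varepsilon, t^{*}]$ with $0<\varepsilon\leq\min\{1, t^{*}\}$. The first of them, together with \eqref{eqn-past}, shows that (A.2) applies for almost all $t$ in this interval. The second and \eqref{eqn-chain} then give $\dot{v}(t, j^{*})<\dot{y}(t+j^{*})$ almost everywhere on it. Integrating, we find $v(t^{*}-\varepsilon, j^{*})>y(\tau-\varepsilon)$, again contrary to the choice of $(t^{*}, j^{*})$. This proves \eqref{eqn-main}.

\textbf{Part 3.} By (A.1), $\bar{V}(\varphi)\leq\alpha_{2}(\|\varphi\|_{\mathcal{W}})$. Hence, \eqref{eqn-main} implies \eqref{eqn-iss} with
\begin{align*}
\beta(r, t, j)&:=\alpha_{1}^{-1}(\mu(\alpha_{2}(r), t+j)),\\
\gamma(r)&:=\alpha_{1}^{-1}(\gamma_{2}(r)+r).
\end{align*}
Here $\beta\in\mathcal{KLL}$, and $\gamma\in\mathcal{K}$ if $\gamma_{2}(0)=0$.
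\end{IEEEproof}

\begin{remark}
\label{rmk-1}
The condition $\gamma_{2}(0)=0$ is not printed in \cite[Theorem 1]{Ren2022}. The proof there needs it, because it uses $\alpha_{1}^{-1}\circ\gamma_{2}$ as an ISS gain, and Example 1 below shows that ISS can fail without it. The estimate \eqref{eqn-main} holds for any value of $\gamma_{2}(0)$. No other hypothesis has been added. In particular, $\alpha_{3}$ and $\rho$ need not be monotone, and the numbers of jumps and the lengths of flow intervals are unrestricted.
\hfill $\square$
\end{remark}

\begin{remark}
\label{rmk-2}
The proof supplies a decay rate. For instance, let $\alpha_{3}(r)=\lambda r$ and $\gamma_{1}(r)=\rho(r)=qr$, with $\lambda>0$ and $0<q<1$. Then $\omega(r)=\kappa r$ for $r\geq0$, where $\kappa:=\min\{\lambda, 1-q\}$, and \eqref{eqn-main} holds with $\mu(r, \tau)=re^{-\kappa\tau/(2\Delta+4)}$.
\hfill $\square$
\end{remark}

\subsection{An Extension of the Jump Condition}

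Condition (A.3) does not allow an input to move a state that has rested in $\mathcal{W}$ out of that set by a jump. The proof above removes this restriction with a change of one line.

\begin{proposition}
\label{prop-1}
Theorem \ref{thm-1} remains true, with the same $\mu$, when (A.3) is weakened to
\begin{enumerate}[(B.1)]
\item $V(g)\leq\max\{\rho(\bar{V}(\varphi)), \gamma_{2}(|u|)\}$ whenever $(\varphi, u)\in\mathcal{D}$ and $g\in\mathcal{G}(\varphi, u)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Condition (A.3) was used only in \eqref{eqn-jump}. Since $|u(t^{*}, j^{*}-1)|\leq\|u\|_{(T, J)}$, condition (B.1) and \eqref{eqn-past} give instead $v(t^{*}, j^{*})\leq\max\{b, c\}<y(\tau)$, which is the same contradiction.
\end{IEEEproof}

\section{Illustrative Examples}
\label{sec-example}

The two examples below mark the limits of the hypotheses. The first concerns the input gain, and the second the jump condition. In both, $n=m=1$, $\mathcal{U}=\mathbb{R}$, $\Delta=1$, $\mathcal{W}=\{0\}$, $V(z)=|z|$, $\alpha_{1}(r)=\alpha_{2}(r)=r$ and $\gamma_{1}(r)=r/2$.

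\textbf{Example 1.} Take $\mathcal{C}=\mathcal{M}^{\Delta}\times\mathbb{R}$, $\mathcal{D}=\emptyset$ and $\mathcal{F}(\varphi, u)=\{1-\varphi(0, 0)\}$, so that $\dot{x}=1-x$. For $|z|\geq2$,
\begin{equation*}
V^{\circ}(z, 1-z)\leq1-|z|\leq-V(z)/2.
\end{equation*}
Thus, (A.1)-(A.4) hold with $\alpha_{3}(r)=\rho(r)=r/2$ and $\gamma_{2}\equiv2$. However, $x\equiv1$, $u\equiv0$ is a complete solution pair, so $\mathcal{W}$ is not ISS. The condition $\gamma_{2}(0)=0$ therefore cannot be deleted from the last assertion of Theorem \ref{thm-1}.

\textbf{Example 2.} Take $\mathcal{C}=\emptyset$, let $\mathcal{D}$ consist of the pairs $(\varphi, u)$ with $\dom\varphi=\{(0, -1), (0, 0)\}$, and let $\mathcal{G}(\varphi, u)$ have the single element
\begin{equation*}
g=2|\varphi(0, -1)|\max\{0, |u|-|\varphi(0, 0)|\}.
\end{equation*}
Let $\gamma_{2}(r)=r$. If $V(\varphi(0, 0))\geq\gamma_{2}(|u|)$, then $g=0$, and hence
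\begin{equation*}
V(g)-V(\varphi(0, 0))=-|\varphi(0, 0)|_{\mathcal{W}}.
\end{equation*}
Nevertheless, for $u\equiv1$, $x(0, -1)=1$ and $x(0, 0)=0$, the subsequent states are $2, 0, 4, 0, 8, \dots$, so $\mathcal{W}$ is not ISS.

It is thus not enough to require a decrease at those jumps where the premise of (A.2) holds. The remaining jumps must be bounded too, as they are in (A.3) and (B.1). Theorems 2 and 5 of \cite{Ren2022}, as printed, restrict the jumps only under such a premise, and this system satisfies their hypotheses (for the latter, with the functional $\varphi\mapsto|\varphi(0, 0)|$). Those two statements therefore need an additional hypothesis, and are not reformulations of Theorem \ref{thm-1}.

\section{Conclusion}
\label{sec-conclusion}

The Razumikhin theorem for hybrid systems with finite memory follows from one comparison with the scalar equation \eqref{eqn-ode}. The comparison gives the explicit estimate \eqref{eqn-main}, and hence ISS when the input gain vanishes at zero. It applies equally when the bound on the jumps involves the input.

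\end{document}
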